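# Counting statistics and sound modes for trapped one-dimensional fermions with convex power-law repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of $N$ spinless fermions on a line, in a trap $V(x/N)$, with a convex repulsion comparable to $r^{-s}$, $s>2$, of arbitrary strength. Dipolar and repulsive van der Waals gases are included. The trap is smooth with bounded curvature. It need not be convex inside the cloud, but the cloud must be connected, and $V$ must be uniformly convex near and beyond its edges. We prove that smooth density fluctuations converge to the inhomogeneous Gaussian free field of Luttinger liquid theory and evolve in real time as sound waves. The sound velocity $v(z)$ and the Luttinger parameter $K(z)$ are given locally by the exact equation of state. For a macroscopic interval $[Nz_1,Nz_2]$ in the bulk, the number of fermions is asymptotically Gaussian, with variance $[K(z_1)+K(z_2)]\log N/(2\pi^2)$ to leading order. The proof uses neither integrability nor a small coupling.

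---

The fluctuations of the number $\mathcal N_{[a,b]}$ of particles in an interval give direct access to the correlations of a Fermi gas. They are encoded in the height field $h(a)=\mathcal N_{]-\infty,a]}$. For noninteracting fermions in a general trap with connected support, Smith, Le Doussal, Majumdar and Schehr [1] found that $\operatorname{Var}\mathcal N_{[a,b]}\simeq\pi^{-2}\log N$, with an explicit constant correction, and that at well separated points
$$
\operatorname{Cov}[h(a),h(b)]\simeq\frac1{2\pi^2}\log\left|\frac{\sin\frac12(\theta_a+\theta_b)}{\sin\frac12(\theta_a-\theta_b)}\right| . \tag{1}
$$
Here $\theta_a\in[0,\pi]$ is the normalized time of flight from the left edge. The corresponding central limit theorems were proved in [2], and the leading entanglement entropy in [3]. All of this rests on the determinantal structure. Ref. [1] ends by asking what happens with interactions.

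Luttinger liquid theory predicts the answer. In a uniform gas the variance should be multiplied by a parameter $K$, fixed by the compressibility [4,5]. In a trap, both $K$ and the sound velocity should follow the local density [6]. The height field should then be the inhomogeneous Gaussian free field of Brun and Dubail [7], whose normal modes are the hydrodynamic ones [8]. When $K$ varies, this field cannot be reduced to (1) by a change of coordinate.

The rigorous results that we know concern constant $K$. For inverse-square interactions and special traps the ground state is a $\beta$-ensemble, with $K=2/\beta$ at every density [9,10]. Uniform systems have been treated at weak coupling by renormalization [11], and in integrable lattice models [12]. To our knowledge, the description with a varying $K$ has not been derived from a continuum Hamiltonian with short-range forces. In this Letter we derive it for the density fluctuations of a class of gases at any coupling.

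In units $\hbar=m=1$, the Hamiltonian is
$$
H_N=\sum_{i=1}^N\Big[\frac{p_i^2}2+V(x_i/N)\Big]+\sum_{i<j}w(|x_i-x_j|). \tag{2}
$$
The density is of order one, so kinetic and interaction energies are comparable. We write $z=x/N$, and assume throughout:

**(W)** The function $w$ is smooth on $]0,\infty[$, tends to $0$ at infinity, and satisfies $c\,r^{-s-2}\le w''(r)\le C r^{-s-2}$ for some $s>2$ and $c,C>0$. Each derivative is bounded by a power of $r+1/r$.

This covers $w=g/r^s$ for every $g>0$, to which a screened Coulomb repulsion may be added.

The results are expressed through the equation of state of the uniform gas. Let $E_n(P)$ be the bottom of the spectrum of $n$ fermions held at pressure $P$, that is, of (2) with the trap replaced by $P(\max_i x_i-\min_i x_i)$.

**Theorem 1.** *Assume (W). The enthalpy per particle $\mathfrak h(P)=\lim_n E_n(P)/n$ is an increasing $C^2$ bijection of $]0,\infty[$, with $\mathfrak h''<0$. The mean spacing $\ell(P)=\mathfrak h'(P)$ tends to infinity as $P\to0$.*

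The density, sound velocity and Luttinger parameter
$$
\rho=1/\ell,\qquad v=\sqrt{dP/d\rho},\qquad K=\pi\rho/v \tag{3}
$$
are therefore positive and continuous at every pressure. In the trap they become functions of $z$ through $\mathfrak h(P(z))=\mu-V(z)$. We set $P=\rho=0$ where $V\ge\mu$, and fix $\mu$ by $\int\rho\,dz=1$. Our assumption on the trap is:

**(V)** The function $V$ is smooth and confining, $V''$ is bounded, and higher derivatives grow at most polynomially. The set $\{V<\mu\}$ is an interval $]z^-,z^+[$, and $V''\ge c>0$ outside a compact subset of this interval.

For example, a harmonic trap may carry any smooth pattern of wells and barriers inside the cloud, provided the barriers stay below $\mu$.

The sound modes of the cloud are the solutions of
$$
-Kv\,\frac{d}{dz}\Big(\frac vK\,\frac{d\psi_j}{dz}\Big)=\Omega_j^2\psi_j,\qquad \int_{z^-}^{z^+}\frac{\psi_j^2}{\rho}\,dz=1, \tag{4}
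$$
with Dirichlet (Friedrichs) conditions at $z^\pm$. The spectrum is discrete and $\Omega_1>0$. For $g\in C^1(\mathbb R)$ with bounded derivative, let $n(g)$ be $\sum_i g(x_i/N)$ minus its ground-state mean, and put $g_j=\int g'\psi_j\,dz$.

**Theorem 2.** *Assume (W) and (V), and let $E_0$ be the ground-state energy. As $N\to\infty$, any finite family of the variables $n(g)$ converges in law, together with its covariances, to a centered Gaussian family. For every real $t$,*
$$
\big\langle n(g)\,e^{-iNt(H_N-E_0)}\,n(\tilde g)\big\rangle\longrightarrow\sum_{j\ge1}\frac{g_j\tilde g_j}{2\Omega_j}\,e^{-i\Omega_jt}. \tag{5}
$$

At $t=0$ this says that the height covariance, integrated against test functions, tends to
$$
H(z,z')=\sum_{j\ge1}\frac{\psi_j(z)\psi_j(z')}{2\Omega_j}. \tag{6}
$$
If one sets $K=1$, then $\psi_j\propto\sin j\theta$ and (6) sums to (1). For $t\neq0$, Eq. (5) says that the sound modes carry all the spectral weight of $n(g)$ in the limit.

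The counting statistics involve all scales between the interparticle distance and the size of the cloud.

**Theorem 3.** *Assume (W) and (V). Let $a_1,\dots,a_p$ depend on $N$, with $a_i/N\to z_i\in\,]z^-,z^+[$ and $\log(1+|a_i-a_j|)/\log N\to\vartheta_{ij}$. Then the variables $(h(a_i)-\langle h(a_i)\rangle)/\sqrt{\log N}$ converge in law, together with their covariances, to a Gaussian vector with covariance*
$$
\frac{K(z_i)}{2\pi^2}\,(1-\vartheta_{ij}). \tag{7}
$$
*In particular, for $z^-<z_1<z_2<z^+$,*
$$
\operatorname{Var}\mathcal N_{[Nz_1,Nz_2]}=\frac{K(z_1)+K(z_2)}{2\pi^2}\,\log N+o(\log N). \tag{8}
$$

Without interactions, the trap enters the variance only at order one [1]. With interactions it enters the coefficient of the logarithm. For an interval of length $N^\vartheta$ near $Nz$, with $0<\vartheta<1$, Eq. (7) gives the Dyson–Mehta law multiplied by $K(z)$. We also show that $K\le C\rho^{-(s-2)/2}$, so the theorems include gases arbitrarily far from the free value $K=1$.

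The proofs are given in the Supplementary Material and have three steps.

(i) The imaginary-time world lines form a random surface, a picture used by Spohn [13] to explain Haldane's relation. If the total potential energy is convex, gases driven by the same Brownian motions become locally equal wherever their pressures agree. This adapts the coupling idea of Funaki and Spohn [15], and gives local equilibrium on all large scales.

(ii) The Hessian of the logarithm of the wave function is governed by a linear equation with random coefficients, which we homogenize. For gradient interfaces this strategy is due to Naddaf and Spencer [14], and Armstrong and Wu [16] used homogenization to prove that the surface tension is $C^2$. Here the coefficients are unbounded, degenerate and not translation invariant.

(iii) For a nonconvex trap the log-concavity behind (i) and (ii) is lost. We restore it by confining finitely many collective modes, as Bourgade, Erdős and Yau [18] did for log-gases. In the quantum problem, the added term is as large as the spectral gap and does not simply multiply the probability density. We remove it through a coercivity estimate that holds at all submacroscopic amplitudes.

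Several questions remain open. We do not obtain the $O(1)$ term in (8), the limits of the higher cumulants, or the entanglement entropy. Bounded or contact interactions, exponents $s\le2$, and clouds with several components are not covered.

---

# Supplementary Material

## I. Generalities

Put $\varepsilon=1/N$. The constants $c,C>0$ do not depend on $N$. We work on the chamber $x_1<\dots<x_N$ with Dirichlet conditions, which is equivalent to antisymmetry. The gaps are $r_k=x_{k+1}-x_k$, and $D\eta_k=\eta_{k+1}-\eta_k$. We identify a vector $\eta$ with the step function $\hat\eta(m)=\eta_{\lceil mN\rceil}$ on $]0,1[$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for all $p$. We write $X\to0$ w.o.p. if $|X|\le\delta$ w.o.p. for each $\delta>0$. A variable is *negligible* if all its moments are $O(N^{-p})$ for all $p$. Every argument applies along subsequences. Hence a statement proved for all sites with $k_N/N\to m$ is locally uniform in $m$.

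**Ground states.** We use several Hamiltonians $H=-\frac12\Delta+U$. In each of them $U$ contains $U_w=\sum_{j<l}w(x_l-x_j)$, has derivatives bounded by powers of $|x|+\sum r_k^{-1}$, and satisfies $U\ge c\sum r_k^{-s}+c_N|x|-C_N$. Let $\Psi=e^{-S}$ be the normalized ground state, $E$ its energy, and $\mathbb E$ the average under $\Psi^2$. Then
$$
\langle G\Psi,(H-E)G\Psi\rangle=\tfrac12\mathbb E|\nabla G|^2. \tag{S1}
$$
Drop the kinetic energy and take truncated powers for $G$. Since $s>2$, all moments of $|x|$ and $1/r_k$ are finite at fixed $N$. The Harnack and Schauder estimates on small balls bound the derivatives of $S$ by powers of $|x|+\sum r_k^{-1}$. This justifies the integrations by parts below, and makes the stochastic integrals true martingales.

Let $\mathcal G=\Psi^{-1}(H-E)\Psi=-\frac12\Delta+\nabla S\cdot\nabla$ and $A=S''$. Differentiating the Schrödinger equation gives
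$$
\mathcal G\nabla S=\nabla U,\qquad \mathcal GA+A^2=U''. \tag{S2}
$$
Thus $\mathbb E\nabla U=0$ and $\mathbb EA^2=\mathbb EU''$. For a fixed vector $\phi$, integration by parts yields
$$
\mathbb E[(\phi\cdot\nabla S)G]=\tfrac12\mathbb E[\phi\cdot\nabla G],\qquad
\mathbb E(\phi\cdot\nabla S)^2\le\tfrac12|\phi|\,(\mathbb E\,\phi\cdot U''\phi)^{1/2}. \tag{S3}
$$
The stationary diffusion with generator $-\mathcal G$ satisfies
$$
dx=u\,d\tau+dB,\qquad u=-\nabla S(x),\qquad du=\nabla U(x)\,d\tau+dM. \tag{S4}
$$
Here and below $dM$ denotes a martingale increment.

**Convex potentials.** Suppose that $U''\ge\nu>0$. We use the following known facts.

- One has $A\ge\sqrt\nu$ and $\operatorname{Var}G\le\frac12\mathbb E[\nabla G\cdot A^{-1}\nabla G]$ [20, Theorems 6.1 and 4.1].
- The logarithmic Sobolev inequality $\operatorname{Ent}(G^2)\le\nu^{-1/2}\mathbb E|\nabla G|^2$ holds, and with it Gaussian concentration of Lipschitz functions [21].
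- A linear function of $x$ has a log-concave law, hence exponential tails on the scale of its standard deviation [20,22].

Two solutions of (S4) with the same noise approach each other exponentially fast. So the stationary solution is a function of the past increments of $B$. We realize all convex systems on one probability space, carrying independent two-sided Brownian motions $(B_k)_{k\in\mathbb Z}$, with $\mathcal F_\tau$ generated by their increments up to time $\tau$. The shifts in $k$ and in $\tau$ are each ergodic. A *stationary field* is the family of all shifts of one $\mathcal F_0$-measurable variable.

For a function $\xi$ of $x(0)$ with finite moments, let $\eta$ solve $\dot\eta=-A(x(\tau))\eta$, $\eta(0)=\xi$. It decays exponentially. By (S2), and by Itô's formula for $\eta\cdot\dot\eta$,
$$
d\dot\eta=U''\eta\,d\tau+dM,\qquad
|||\eta|||^2:=\mathbb E\int_0^\infty\big(|\dot\eta|^2+\eta\cdot U''\eta\big)d\tau=\mathbb E[\xi\cdot A\xi]. \tag{S5}
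$$

**Pressure and stiffness.** Define
$$
\Pi_k=-\sum_{j\le k<l}w'(x_l-x_j),\qquad a_{jl}=w''(x_l-x_j),\qquad a_k=a_{k,k+1}.
$$
Then $\partial_kU_w=\Pi_k-\Pi_{k-1}$ and $\eta\cdot U_w''\eta=\sum_{j<l}a_{jl}(\eta_l-\eta_j)^2$. Distant pairs are controlled by Jensen's inequality:
$$
(x_l-x_j)^{-p}\le(l-j)^{-p-1}\sum_{j\le i<l}r_i^{-p}. \tag{S6}
$$

## II. Bounds on the gaps

Fix a smooth convex function $f$ that vanishes for $r\le2$ and has $f''=r^s$ for $r\ge3$. For a compact interval $I\subset\,]0,1[$ put
$$
Z=\varepsilon\sum_{k/N\in I}f(r_k),\qquad q=N\Theta(Z-Z_0),
$$
where $\Theta$ is smooth and convex, $\Theta=0$ on $]-\infty,0]$, and $\Theta'=1$ on $[1,\infty[$. We also allow $q=0$.

A sequence $U=U_w+q+R$ is *admissible* if the following conditions hold.

- One has $\|R''\|\le C\varepsilon^2$, and each moment of $|x|$ is bounded by a power of $N$.
- The external pressures $P_k^{\rm ext}=-\sum_{j\le k}\partial_jR$ satisfy $\max_{k<N}|P^{\rm ext}_k-\mathcal P(k/N)|\to0$ w.o.p., and this maximum is bounded in every $L^p$. Here $\mathcal P$ is continuous on $[0,1]$ and positive on $]0,1[$.

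No convexity of $U$ is required in this section.

**Lemma 1.** *For an admissible sequence, all moments of $1/r_k$ are bounded uniformly in $k$ and $N$. The same holds for $r_k$ when $k/N$ stays in a compact set on which $\mathcal P>0$. Moreover $Z\le C_0$ w.o.p., where $C_0$ depends only on $w,f,\mathcal P,I$.*

*Proof.* Let $U^{k,d}$ be the value of $U$ after $x_1,\dots,x_k$ are moved to the left by $d$. Translating $G\Psi$ in this way preserves its kinetic energy, and the resulting state has energy at least $E$. So (S1) gives
$$
\mathbb E\big[G^2(U-U^{k,d})\big]\le\tfrac12\mathbb E|\nabla G|^2. \tag{S7}
$$
Under this move $R$ changes by $dP_k^{\rm ext}+O(d^2\varepsilon)$. Put $Q=1+\max_k|P_k^{\rm ext}|$.

*Small gaps.* Take $d=1$ and $G_k=(r_k^{-p}-r_0^{-p})_+$, with $r_0<1$ small. On the support of $G_k$ the term $q$ does not change, and $U-U^{k,1}\ge cr_k^{-s}-Q$. Since $s>2$, Young's inequality gives
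$$
G_k^2(U-U^{k,1})-|\nabla G_k|^2\ge c\,r_k^{-2p}-CQ^{C}. \tag{S8}
$$
With (S7), this bounds the negative moments.

*Large gaps.* Take $d=-1$ and $G_k=(r_k-2)_+^p$, $p\geq1$. Now $q$ can only decrease. By (S6), the interaction increases by at most $C\tilde\Pi_k/r_k$, where $\tilde\Pi_k=\sum_i(1+|i-k|)^{1-s}r_i^{-s}$. Since $P_k^{\rm ext}\ge c$ w.o.p., we have, up to a negligible term,
$$
G_k^2(U-U^{k,-1})-|\nabla G_k|^2\ge c\,r_k^{2p}-C(1+\tilde\Pi_k^{2p}). \tag{S9}
$$
This bounds the positive moments.

*Averages.* Let $T=\varepsilon\sum_kr_k^{-2p}$. Apply (S7) to $G_k\,(T-T_0)_+^n$ and average over $k$. We have $Q\le\sup\mathcal P+2$ w.o.p. So for a large constant $T_0$, the average of the right side of (S8) is w.o.p. at least $1$ wherever $T>T_0$. Also $N|\nabla T|^2$ is bounded in every $L^p$. Hölder's inequality gives
$$
\mathbb E(T-T_0)_+^{2n}\le C_n\varepsilon\,\big[\mathbb E(T-T_0)_+^{2n}\big]^{1-1/n}+O(N^{-\infty}).
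$$
Hence $\mathbb E(T-T_0)_+^{2n}=O(\varepsilon^n)$ for all $n$, and $T\le T_0+1$ w.o.p. The averages of $\tilde\Pi_k^{2p}$ are then bounded w.o.p. as well. The same argument with (S9) bounds $\varepsilon\sum_{k/N\in I}r_k^{2p}$. All thresholds depend only on $w,\mathcal P,I,p$. ∎

From now on $Z_0\ge C_0$, so that $q$ and its derivatives are negligible. By (S6), $\|a_{jl}\|_p\le C_p(l-j)^{-s-2}$, and $\Pi_k$ is bounded in every $L^p$. In the bulk, so is $1/a_k$.

## III. Local equilibrium

Call an admissible sequence *convex* if $U''\ge c(U_w''+q'')+\nu_N$ for some $\nu_N>0$.

**The isobaric gas.** Take
$$
q=0,\qquad R=P(x_N-x_1)+\tfrac12\varepsilon^3\Big(\sum_kx_k\Big)^2+\nu_N|x|^2 .
$$
For $\nu_N=0$ the center of mass separates, and $\sum x_k$ is a Gaussian variable of order $N$. Eq. (S1) and $E\le CN$ bound the moments of $x_N-x_1$ by powers of $N$. At fixed $N$, all moments are continuous as $\nu_N\to0$. So we can choose $\nu_N>0$ small enough that the sequence is convex and admissible with $\mathcal P\equiv P$, and $|\mathbb E(x_N-x_1)-E_N'(P)|\le1$.

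For two gap configurations $r,r'$, let $\bar a_{jl}$ be the average of $a_{jl}$ along the segment joining them, and let $\Gamma_{jl}=\sum_{j\le i<l}(r_i'-r_i)$. Then $\Pi_k'-\Pi_k=-\sum_{j\le k<l}\bar a_{jl}\Gamma_{jl}$.

**Lemma 2.** *For each $P>0$ there are stationary fields $r^P,u^P$ with the following properties.*

*(a) For every convex admissible sequence, every $k_N/N\to m\in\,]0,1[$ with $\mathcal P(m)=P$, and every $p<\infty$,*
$$
\lim_{L\to\infty}\limsup_{N\to\infty}\frac1L\sum_{k=k_N}^{k_N+L}\big(\|r_k-r_k^P\|_p+\|u_k-u_k^P\|_2\big)=0 .
$$

*(b) All positive and negative moments of $r^P$ are locally bounded in $P$. Moreover $\mathbb E\Pi^P_0=P$, and*
$$
dr_k^P=Du_k^P\,d\tau+d(DB_k),\qquad du^P_k=(\Pi^P_k-\Pi^P_{k-1})\,d\tau+dM.
$$

*(c) With $\ell(P):=\mathbb Er_0^P$, the fields at two pressures satisfy*
$$
\mathcal E^2:=\mathbb E\Big[(u_0^{P'}-u_0^P)^2+\sum_{n\ge1}\bar a_{0n}\Gamma_{0n}^2\Big]\le-(P'-P)\big(\ell(P')-\ell(P)\big). \tag{S10}
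$$

*Proof.* We first show that in the bulk
$$
\operatorname{Var}(x_l-x_j)\le C(l-j). \tag{S11}
$$
Let $\mathbf f$ be the gradient of $x_l-x_j$, and take $\xi=A^{-1}\mathbf f$ in (S5). By Cauchy–Schwarz and $\mathbb Ea_k^{-1}\le C$,
$$
|||\eta|||^2=\mathbb E\,\mathbf f\cdot\eta(0)\le\mathbb E\int_0^1\big(|\mathbf f\cdot\eta|+|\mathbf f\cdot\dot\eta|\big)d\tau\le C\sqrt{l-j}\;|||\eta|||.
$$
The variance is at most $\frac12|||\eta|||^2$, which proves (S11).

Now take two convex systems, possibly of different sizes, and a window of length $L$ in each, with limiting pressures $P,P'$. Relabel the particles so that the windows coincide, and drive both systems by the same noise. Let $y=x'-x$, so that $\dot y=u'-u$. Let $\theta_k$ be a smooth bump on the scale $L$, equal to $1$ on the window. Let $\bar y$ be the $\theta$-weighted average of $y$, and $\tilde y_k$ the centered version of $y_k-\bar y$.

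The stress $T_k=\sum_{j\le k}\partial_jU$ has mean zero and equals $\Pi_k-P+o(1)$ in $L^2$. The process $\sum\theta_k\tilde y_k\dot y_k$ is stationary, so its mean drift vanishes. Summing by parts,
$$
\mathbb E\sum_k\theta_k\big[\dot y_k^2-Dy_k\,(T_k'-T_k)\big]
=\Big(\sum_k\theta_k\Big)\mathbb E\dot{\bar y}^2+\mathbb E\sum_kD\theta_k\,\tilde y_{k+1}(T_k'-T_k).
$$
The first term on the right is $O(1/L)$ by (S3). The second is $O(\sqrt L)$ by (S11). On the left, expand $\Pi'-\Pi$ in pairs. By Lemma 1 and (S6), we may discard the pairs with $l-j>\sqrt L$, and replace $\theta_k$ by $\theta_j$ in the others, at a cost $o(L)$. Thus, with $\operatorname{av}$ the $\theta$-weighted average,
$$
\operatorname{av}\mathbb E\Big[\dot y_k^2+\sum_{n\le\sqrt L}\bar a_{k,k+n}\Gamma_{k,k+n}^2\Big]
=-(P'-P)\operatorname{av}\mathbb E(r_k'-r_k)+o_L(1)+o(1). \tag{S12}
$$
The last term tends to zero when both sizes tend to infinity at fixed $L$.

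Shift $(r_k,u_k)(0)$ back by $k$. This gives a point $F_k$ of the complete space $L^1\times L^2$ of $\mathcal F_0$-measurable pairs. Suppose $P=P'$. Since $1/\bar a_k$ has bounded moments, (S12) shows that the mean distance between $F_k$ and $F_k'$ over the window is $o_L(1)+o(1)$. Slide the second window by up to $L$ sites and average. The same bound then holds for the mean distance between $F_k$ and $F'_{k'}$ over all pairs $k,k'$.

Take both systems isobaric. For each $L$ we obtain a point $F^{(L)}$ at mean distance $o_L(1)$ from every window of length $L$ in the middle half of every large enough system. Cutting a window of length $LL'$ in two ways shows that $F^{(L)}$ is a Cauchy sequence. Its limit defines $(r^P,u^P)$.

Comparison with the isobaric gas gives (a), with all $p$ reached by interpolation. Statements (b) and (c) are the limits of Lemma 1, (S4) and (S12). ∎

By (S10), $r^P$ is continuous in $P$ in every $L^p$.

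## IV. Homogenization and the equation of state

**Correctors.** Fix $P$, and let $a_{jl}$ be the coefficients of $r^P$. We use an adapted version of the correctors of homogenization theory [17]. A *corrector* consists of a number $\kappa_0$ and bounded stationary fields $\zeta_k,\Lambda_k,b_{jl}$ such that:

- $\zeta$ is absolutely continuous in $\tau$, with $\dot\zeta\in L^2$;
- $d\Lambda_k=\lambda_k\,d\tau+dM$, with $\lambda$ stationary and bounded;
- $b_{jl}=0$ when $l-j$ is large.

Its residuals and its *defect* are
$$
\alpha_k=\dot\zeta_k+\Lambda_k-\Lambda_{k-1},\qquad
\beta_{jl}=l-j+\zeta_l-\zeta_j-b_{jl},\qquad
\varrho_k=\sum_{j\le k<l}a_{jl}b_{jl}-\kappa_0-\lambda_k,
$$
$$
\mathfrak d=\mathbb E\Big[\alpha_0^2+\sum_{n\ge1}a_{0n}\beta_{0n}^2+\varrho_0^2/a_0\Big]. \tag{S13}
$$

**Lemma 3.** *There are correctors of arbitrarily small defect.*

*Proof.* Eq. (S13) is a squared Hilbert norm on $\mathcal F_0$-measurable triples. The residuals form an affine subspace through $(0,(n)_{n},0)$. Let $(\mathsf v,(\Gamma_n)_n,a_0\gamma)$ be orthogonal to its linear part. It suffices to show that all $\Gamma_n$ vanish.

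Varying $\kappa_0$ gives $\mathbb E\gamma=0$. Varying $b$ gives $\Gamma_n=\gamma_0+\dots+\gamma_{n-1}$. For a bounded stationary field $F$, take
$$
\Lambda(\tau)=-\int_0^\infty e^{-t}\,\mathbb E[F(\tau+t)\mid\mathcal F_\tau]\,dt,\qquad\lambda=\Lambda+F.
$$
Orthogonality reads $\mathbb E[\Lambda_0D\mathsf v_0+\lambda_0\gamma_0]=0$. As $F$ is arbitrary, this means $\gamma(0)=\int_0^\infty e^{-t}(D\mathsf v+\gamma)(-t)\,dt$, that is, $\dot\gamma=D\mathsf v$.

So there is a function $y(k,\tau)$ with $y(0,0)=0$, $Dy=\gamma$ and $\dot y=\mathsf v-\mathbb E\mathsf v$. By the $L^1$ ergodic theorem, $\mathbb E|y(k,\tau)|=o(L)$ uniformly for $|k|,|\tau|\le L$. Let $\theta_L$ be a smooth probability kernel on $\mathbb Z\times\,]0,\infty[$ on the scale $L$, and let $\mathsf T$ be truncation at $\pm\delta L$. The field
$$
\zeta_k(\tau)=\sum_j\int\theta_L(k-j,\tau-t)\,\mathsf T\big(y(k,\tau)-y(j,t)\big)\,dt
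$$
is bounded and stationary. It satisfies
$$
\dot\zeta_0=\chi\,(\mathsf v-\mathbb E\mathsf v)+O(\delta),\qquad \zeta_n-\zeta_0=\chi_n\Gamma_n+O(\delta n),
$$
where $\chi,\chi_n\in[0,1]$ tend to $1$ in probability as $L\to\infty$. Insert it in the remaining orthogonality relation, $\mathbb E[\dot\zeta_0\mathsf v+\sum a_{0n}(\zeta_n-\zeta_0)\Gamma_n]=0$. Letting $L\to\infty$ and then $\delta\to0$ gives $\operatorname{Var}\mathsf v+\mathbb E\sum a_{0n}\Gamma_n^2=0$. ∎

**Proof of Theorem 1.** Take a corrector at $P$ with defect below $\delta^2$. Consider two distinct pressures near $P$, and write $\Delta P,\Delta\ell,\mathsf v,\gamma$ for the differences of $P,\ell,u,r$. By continuity, the defect computed with their secant coefficients $\bar a$ is below $2\delta^2$. The stationary processes $\zeta_0\mathsf v_0$ and $\Lambda_0\gamma_0$ have zero mean drift. With Lemma 2(b), this gives
$$
-\Delta P-\kappa_0\Delta\ell=\mathbb E\Big[\alpha_0\mathsf v_0+\sum_n\bar a_{0n}\beta_{0n}\Gamma_{0n}+\varrho_0\gamma_0\Big]=O(\delta\,\mathcal E).
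$$
Cauchy–Schwarz also gives $|\Delta P|\le C\mathcal E$ and $|\Delta\ell|\le(\mathbb E\bar a_0^{-1})^{1/2}\mathcal E$. Together with (S10), these bounds show that $-\Delta P/\Delta\ell$ lies between two positive constants and equals $\kappa_0+O(\delta)$. This holds for all pairs of pressures near $P$, and $\delta$ is arbitrary. Hence $\ell\in C^1$, and
$$
\kappa(P):=-1/\ell'(P)\in\,]0,\infty[,\qquad |\kappa_0-\kappa(P')|\le C\delta\quad\text{for $P'$ near $P$}. \tag{S14}
$$

Dropping the interaction between two blocks of particles gives $E_{n+n'}\ge E_n+E_{n'}$. Placing the particles in separate cells of size $P^{-1/3}$ gives $0\le E_n\le Cn(P^{2/3}+P^{s/3})$. So $\mathfrak h$ exists, is concave, and $\mathfrak h(0^+)=0$. By Lemmas 1 and 2, $E_n'/n\to\ell$, so $\mathfrak h'=\ell$. Finally $P=\mathbb E\Pi_0^P\ge c\,\ell^{-s-1}$. This shows that $\ell(0^+)=\infty$ and that $\mathfrak h$ is unbounded. ∎

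**Remark.** One has $v^2=\kappa\ell^2$. The law of $r_0^P$ is log-concave, so $1/\kappa\le\mathbb Ea_0^{-1}\le C\ell^{s+2}$ with $C$ independent of $P$. This is the bound $K\le C\rho^{-(s-2)/2}$ quoted in the text.

**Replacing the stiffness.** For the rest of this section, take a convex admissible sequence with $\nu_N\ge c\varepsilon^2$, and a compact interval $J\subset\,]0,1[$. Put $\kappa_k=\kappa(\mathcal P(k/N))$ and $\|g\|^2=\mathbb E\int_0^\infty\sum_kg_k^2\,d\tau$. Test functions are deterministic, smooth in $\tau$, and exponentially decaying together with their derivatives.

**Lemma 4.** *For each $\delta>0$ there is $C_\delta$ such that, for large $N$, every $\eta$ as in (S5) and every test function $g$ supported in $k/N\in J$ satisfy*
$$
\Big|\mathbb E\int_0^\infty\!\Big[\sum_{j<l}a_{jl}(g_j+\dots+g_{l-1})(\eta_l-\eta_j)-\sum_k\kappa_kg_kD\eta_k\Big]d\tau\Big|
\le\big(\delta\|g\|+C_\delta\|Dg\|+C_\delta\|\dot g\|\big)\,|||\eta||| .
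$$

*Proof.* For any random coefficients $\alpha,\beta,\varrho$, Cauchy–Schwarz gives
$$
\Big|\mathbb E\!\int\!\Big[\sum\alpha_k\dot\eta_k+\sum a_{jl}\beta_{jl}(\eta_l-\eta_j)+\sum\varrho_kD\eta_k\Big]\Big|^2
\le C|||\eta|||^2\;\mathbb E\!\int\!\Big[\sum\alpha_k^2+\sum a_{jl}\beta_{jl}^2+\sum\frac{\varrho_k^2}{a_k}\Big]. \tag{S15}
$$
In particular the left side of the lemma is at most $C\|g\|\,|||\eta|||$. Since $\int_0^1|g|^2d\tau\le2\|g\|\|\dot g\|$, we may multiply $g$ by a cutoff on $\tau\in[0,1]$ and assume $g(0)=0$.

Suppose first that one corrector has defect below $\delta^2$ at all pressures in a neighborhood of those on the support of $g$. The process
$$
\sum_kg_k\,(\zeta_k\dot\eta_k-\Lambda_kD\eta_k)
$$
vanishes at $\tau=0$ and $\tau=\infty$. We may therefore add its drift, computed from (S5), to the integrand. The sum is
$$
\sum_kg_k\alpha_k\dot\eta_k+\sum_{j<l}g_ja_{jl}\beta_{jl}(\eta_l-\eta_j)+\sum_kg_k\varrho_kD\eta_k, \tag{S16}
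$$
where the residuals use the coefficients of the finite system, plus four kinds of remainder.

1. The term $\sum(\kappa_0-\kappa_k)g_kD\eta_k$. By (S14) it contributes at most $C\delta\|g\|\,|||\eta|||$.
2. Finite-range terms of the form (S15), whose coefficients are $\dot g$ or $Dg$ times variables bounded in every $L^p$.
3. Pair terms with coefficients $O(\sum_{j\le i\le l}|g_i-g_j|)$. Their cost in (S15) is at most $C_\delta\sum_nn^{-s}\min(n^2\|Dg\|^2,\|g\|^2)$. Splitting the sum at a large $n$ bounds this by $\delta^2\|g\|^2+C_\delta'\|Dg\|^2$.
4. The term $(g\zeta)\cdot(R''+q'')\eta$. It contributes $o(1)\|g\|\,|||\eta|||$, because $\|\eta\|\le CN|||\eta|||$, $\|R''\|\le C\varepsilon^2$, and $q''$ is negligible.

The cost of (S16) is $\sum_k\mathfrak d_k\int g_k^2\,d\tau$, where $\mathfrak d_k$ is the defect at site $k$ of the finite system. The $\mathfrak d_k$ are bounded. By Lemma 2(a), their averages over windows of a fixed large length are below $2\delta^2$. Poincaré's inequality on each window then bounds the cost by $C\delta^2\|g\|^2+C_\delta\|Dg\|^2$.

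In general, split $g$ by a smooth partition of unity in $k/N$, with overlap at most two, such that one corrector serves on each piece. The costs of the terms (S16) and of the first remainder add up to a factor two. For the other remainders we fix the partition first and then choose the splitting point. Renaming $\delta$ finishes the proof. ∎

**Lemma 5.** *Let $\phi(\tau)$ be a test function with $D\phi$ supported in $J$. Suppose that*
$$
-\ddot\phi+D^*\kappa D\phi+R''\phi=D^*Z_1+Z_2,
$$
*with $Z_1$ deterministic and supported in $J$. Then, for large $N$,*
$$
\operatorname{Var}\big(\phi(0)\cdot\nabla S+\dot\phi(0)\cdot x\big)^{1/2}
\le\delta\|D\phi\|+C_\delta\big(\|D^2\phi\|+\|D\dot\phi\|\big)+C\|Z_1\|+CN\|Z_2\| .
$$

*Proof.* Write the gradient of this variable as $A\phi(0)+\dot\phi(0)=A\xi$. The variance is at most $\frac12|||\eta|||^2$. Itô's formula for $\phi\cdot\dot\eta-\dot\phi\cdot\eta$ gives
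$$
|||\eta|||^2=\mathbb E\,\xi\cdot\big(A\phi(0)+\dot\phi(0)\big)=\mathbb E\int_0^\infty\eta\cdot(-\ddot\phi+U''\phi)\,d\tau .
$$
Apply Lemma 4 with $g=D\phi$ to the part $U_w''$. The part $q''$ involves only $D\phi$ and is negligible. Estimate $Z_1$ by (S15), and $Z_2$ by $\|\eta\|\le CN|||\eta|||$. ∎

## V. Density profile and sound modes

We now assume (V), and write $H=H_N$. Let $\mathfrak p=\mathfrak h^{-1}$, extended by zero to negative arguments. By Theorem 1, $\mathfrak p\in C^1(\mathbb R)$, $P=\mathfrak p(\mu-V)$ and $\rho=\mathfrak p'(\mu-V)$. Define $X(m)$ by $\int_{z^-}^{X(m)}\rho\,dz=m$, and put $\mathcal P=P\circ X$. Then
$$
X'=\ell(\mathcal P),\qquad\mathcal P'=-V'(X),\qquad\mathcal P(0)=\mathcal P(1)=0 . \tag{S17}
$$

**Lemma 6.** *Let $H'$ be $H$ plus a nonnegative potential, with ground-state energy at most $E_0+o(N)$. In its ground state, $\|\varepsilon\hat x-X\|_{L^1}\to0$ w.o.p. Moreover $\mathbb P(\|\varepsilon\hat x\|_{L^2}>C+t)\le e^{-Nt}$ for $t\geq0$.*

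*Proof. Lower bound.* Let $\tilde V$ be $V$ plus a function in $C_c^1$, and put $\tilde P=\mathfrak p(\mu-\tilde V)$. We claim that the ground-state energy in $\tilde V$ is at least
$$
N\Big(\mu-\int\tilde P\,dz\Big)-o(N). \tag{S18}
$$
Cut the particles into blocks of $n$ consecutive ones, and drop the interactions between blocks. Add to each block the integral of $\tilde P(\varepsilon x)$ over the interval that it spans. These additions total at most $N\int\tilde P$.

Fix a small $\delta$ and a large $T$. For large $N$, the external potential of a block with center of mass $Nz$ and length $\lambda$ is now at least
$$
n\min(\tilde V(z),\mu)-n\delta+(\tilde P(z)-\delta)_+\min(\lambda,T).
$$
If $\lambda/N$ is small, this follows from uniform continuity. Otherwise, either the block spans a point where $\tilde V<\mu-\delta$, and the added integral is of order $N$, or $\tilde V\ge\mu-\delta$ on the whole span, and $\tilde P(z)\le\delta$.

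Drop the kinetic energy of the center of mass, so that $z$ is a parameter. As $T\to\infty$, the ground-state energy with truncated length increases to $E_n$. This limit and the limit $E_n/n\to\mathfrak h$ are uniform for bounded pressures, by monotonicity. Since $\min(\tilde V,\mu)+\mathfrak h(\tilde P)=\mu$, we obtain (S18).

*Upper bound.* Take a product state in the variables $x_1,r_1,\dots,r_{N-1}$. The block at mass coordinate $m$ is in the $n$-particle relative ground state at pressure $\max(\mathcal P(m),\delta)$. Each gap between blocks has a fixed real bump as its wave function, supported in $[n^{2/s},n^{2/s}+1]$. The variable $x_1$ has such a bump near $Nz^-$.

Kinetic cross terms between real factors vanish, and the junctions and the interactions between blocks cost $O(1)$ per block. The mean length of a block is $E_n'=n\ell+o(n)$. By the law of large numbers, the energy per particle tends to
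$$
\int_0^1\big[\mathfrak h(\mathcal P)-\mathcal P\ell(\mathcal P)+V(X)\big]dm=\mu-\int P\,dz
$$
as $N\to\infty$, then $n\to\infty$, then $\delta\to0$.

*Concentration.* Apply (S18) to $V+t\varphi$, with $\varphi\in C_c^1$, and let $t\to0^\pm$. In any states of $H$-energy $E_0+o(N)$, the mean of $F=\varepsilon\sum\varphi(\varepsilon x_k)$ therefore tends to $\int\varphi\rho$. Let $\Psi$ be the ground state of $H'$. Since $|\nabla F|^2\le C\varepsilon^3$, Eq. (S1) shows that the normalized states $e^{\lambda F}\Psi$, $|\lambda|\le N$, are of this kind. So $\partial_\lambda\log\mathbb Ee^{2\lambda F}=2\int\varphi\rho+o(1)$ uniformly, and $F\to\int\varphi\rho$ w.o.p.

The same argument applies to $F=(1+\varepsilon^3|x|^2)^{1/2}$, whose mean is bounded in such states. It gives $\mathbb Ee^{2NF}\le e^{CN}$, which is the tail bound. Finally, weak convergence with bounded second moments implies $L^1$ convergence of quantile functions. ∎

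By (S17), the original Hamiltonian is admissible, with $q=0$ and profile $\mathcal P$.

**The sound operator.** Regard $\kappa$ and $\ell$ as functions of $m$. Let $\mathcal L$ be the operator on $L^2(0,1)$ with quadratic form
$$
\int_0^1\big[\kappa\phi'^2+V''(X)\phi^2\big]dm
$$
on its maximal domain. Let $\mathcal C$ be the space of $\phi\in C^1[0,1]$ whose flux $\sigma=\kappa\phi'$ belongs to $C_c^1(0,1)$.

**Lemma 7.** *The operator $\mathcal L$ has compact resolvent, is strictly positive, and has $\mathcal C$ as a core. Its orthonormal eigenfunctions $e_j$ give the modes (4) through $\psi_j(X)=\rho(X)e_j$.*

*Proof.* Assumption (V) implies $V'(z^\pm)\ne0$, and (S17) gives $\kappa\,d\ell/dm=V'(X)$. Near the endpoints, $|\int_{1/2}^mdm'/\kappa|$ is therefore comparable to $\ell=X'$, which is integrable and tends to infinity. Functions bounded in the form norm thus satisfy $\phi^2\le C\ell$, and dominated convergence gives compactness.

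For $\phi$ in the operator domain, $\sigma\in H_0^1(0,1)$. Cut $\sigma$ off near the endpoints and then mollify it, keeping $\phi(\frac12)$ fixed. The fluxes converge in $H^1$, and the functions converge in the form norm. So $\mathcal C$ is a core.

For $\phi\in\mathcal C$ and $\psi=\phi/\ell$, integration by parts gives
$$
\langle\phi,\mathcal L\phi\rangle=\int_0^1\kappa\ell^2\Big(\frac{d\psi}{dm}\Big)^2dm=\int_{z^-}^{z^+}\frac{v^2}\rho\Big(\frac{d\psi}{dz}\Big)^2dz ,
$$
since the boundary term $V'(X)\phi^2/\ell$ vanishes. Hence $\mathcal L\ge0$. A zero mode would be a multiple of $\ell$, whose flux $V'(X)$ does not vanish at the endpoints. So $\mathcal L>0$. Finally, $\int dm/\kappa$ diverges at both ends, so compactly supported functions are dense in the form domain. This identifies $\mathcal L$ with (4). ∎

## VI. A convex reference gas

**Construction.** Choose $I=[m_1,m_2]\subset\,]0,1[$ and $d>0$ such that $V''\ge c$ outside $[X(m_1)+2d,X(m_2)-2d]$. For Theorem 3, take $I$ large enough that all $z_i$ lie in the interior of $X(I)$. Put $M_0=c+\sup|V''|$.

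For $k/N<m_1$, add to the potential of particle $k$ a smooth convex function of $\varepsilon x_k$. It vanishes to the left of $X(m_1)+d$. Its second derivative is bounded, and is at least $M_0$ to the right of $X(m_1)+2d$. Treat $k/N>m_2$ symmetrically, and call the sum of these terms $q_{\rm e}$.

Let $\mathcal Y_j=\langle e_j,\hat x\rangle$ for $j\le n$. For $b\in\mathbb R^n$ define
$$
H_b=H+q+q_{\rm e}+\tfrac12\varepsilon M|\mathcal Y-b|^2,\qquad M=4M_0 , \tag{S19}
$$
where $q$ is built from $I$ as in Section II.

**Lemma 8.** *For a large fixed $n$, the potential of $H_b$ satisfies, at every configuration,*
$$
\eta\cdot U''\eta\ge c\,\eta\cdot(U_w''+q'')\eta+c\,\varepsilon\Big(\|\hat\eta\|_{L^2}^2+\max_{k/N\in I}\eta_k^2\Big). \tag{S20}
$$

*Proof.* Let $\mathcal Q=N\eta\cdot(U_w''+q'')\eta$. If $Z\le Z_0+1$, then $\sum_{k/N\in I}1/a_k\le CN$. Otherwise $\eta\cdot q''\eta\ge\sum_{k/N\in I}f''(r_k)(D\eta_k)^2$, and $w''+f''\ge c$. In both cases Cauchy–Schwarz bounds the total variation of $\hat\eta$ on $I$ by $C\sqrt{\mathcal Q}$.

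Let $\mathsf P_n$ be the projection on $e_1,\dots,e_n$. Let $\mathsf E$ be the projection on step functions for a fixed fine partition of $I$. Then $\|\hat\eta\|_{L^2(I)}\le\|\mathsf E\hat\eta\|+\delta\sqrt{\mathcal Q}$, and $\|\mathsf E(1-\mathsf P_n)\|\le\delta$ for large $n$. Hence
$$
\|\hat\eta\|^2_{L^2(I)}\le3\|\mathsf P_n\hat\eta\|^2+3\delta^2\big(\mathcal Q+\|\hat\eta\|^2\big).
$$
By construction,
$$
N\eta\cdot U''\eta\ge\mathcal Q+c\|\hat\eta\|^2-M_0\|\hat\eta\|_{L^2(I)}^2+M\|\mathsf P_n\hat\eta\|^2 .
$$
For small $\delta$ this is at least $\frac12(\mathcal Q+c\|\hat\eta\|^2)$. The bound on the total variation then controls the maximum. ∎

Suppose that $\varepsilon b_j\to\langle e_j,X\rangle$ for all $j\le n$. In the ground state of $H$, the terms $q$ and $q_{\rm e}$ are negligible by Lemmas 1 and 6, and the last term of (S19) has mean $o(N)$. So Lemma 6 applies to $H_b$. It follows that $H_b$ is admissible with profile $\mathcal P$, and convex with $\nu_N\ge c\varepsilon^2$. We call such a sequence a *reference gas*. Its sound operator will be $\mathcal L_*=\mathcal L+M\mathsf P_n$, with frequencies $\Omega_j^*$.

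**Macroscopic fluctuations.** For $f\in L^2(0,1)$ put $Y(f)=\langle f,\hat x-\mathbb E\hat x\rangle$. Since $A\ge c\varepsilon$, we have $\operatorname{Var}Y(f)\le C\|f\|^2$. For $\phi\in\mathcal C$ with flux $\sigma$, define $\phi^N$ by $\phi_1^N=\phi(0)$ and $\kappa_kD\phi^N_k=\varepsilon\sigma(k/N)$. Then $\hat\phi^N\to\phi$ uniformly. Put $\mathcal S(\phi)=\phi^N\cdot\nabla S$.

**Lemma 9.** *In a reference gas, $\mathcal S(\phi)-Y(\mathcal L_*^{1/2}\phi)\to0$ in $L^2$ for every $\phi\in\mathcal C$.*

*Proof.* Choose $\phi_j\in\mathcal C$ close to $e_j$ in the graph norm, and set
$$
\Phi(t)=e^{-t}\phi+\sum_{j\le n'}\langle\phi,e_j\rangle\big(e^{-\Omega_j^*t}-e^{-t}\big)\phi_j .
$$
Then $\Phi(0)=\phi$. For large $n'$ and good enough approximations, both $\Phi'(0)+\mathcal L_*^{1/2}\phi$ and $-\Phi''+\mathcal L_*\Phi$ are as small as we wish, in $L^2(dm)$ and $L^2(dm\,dt)$ respectively.

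Apply Lemma 5 to $\Phi^N(\varepsilon\tau)$, with $Z_1=0$. Its first differences have bounded norm. Its second differences have norm $o(1)$, because $\sigma/\kappa$ is uniformly continuous. By Lemma 6, $N\|Z_2\|$ tends to the norm of $-\Phi''+\mathcal L_*\Phi$. Let $N\to\infty$, then $\delta\to0$, and then improve $\Phi$. ∎

Combine this with (S3). Since $\mathcal L_*^{1/2}\mathcal C$ is dense in $L^2$, every smooth $G$ with bounded derivative satisfies
$$
\mathbb E[Y(f)G(Y(f))]-\tfrac12\langle f,\mathcal L_*^{-1/2}f\rangle\,\mathbb EG'(Y(f))\to0 . \tag{S21}
$$
Taking exponentials and the identity for $G$ shows that $Y(f)$ converges, with its variance, to a Gaussian of variance $\frac12\langle f,\mathcal L_*^{-1/2}f\rangle$. Joint convergence follows by linearity in $f$.

Also $N\mathcal G\,Y(\hat\phi^N)=\mathcal S(\phi)$, and $N\mathcal G\ge c$ on centered functions. Hence
$$
\mathbb E\big[Y(e_i)\,(N\mathcal G)^{-1}Y(e_j)\big]\to\frac{\delta_{ij}}{2\Omega_j^{*2}} . \tag{S22}
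$$

**Individual particles.**

**Lemma 10.** *In a reference gas, let $k_i/N\to m_i\in\,]0,1[$ and $\log(1+|k_i-k_j|)/\log N\to\vartheta_{ij}$. Then the variables $(x_{k_i}-\mathbb Ex_{k_i})/\sqrt{\log N}$ converge, with their covariances, to a Gaussian vector with covariance $(1-\vartheta_{ij})/(2\pi\sqrt{\kappa(m_i)})$.*

*Proof.* Fix $i$ and write $\bar\kappa=\kappa(m_i)$. On $\ell^2(\mathbb Z)$, let $\omega=(\bar\kappa D^*D+\varepsilon^2)^{1/2}$ and $\Xi(\tau)=\omega^{-1}e^{-\tau\omega}\mathbf 1_{k_i}$. The Fourier transform gives
$$
\|\Xi\|\le CN,\qquad\|D\Xi\|^2\le C\log N,\qquad\|D^2\Xi\|+\|D\dot\Xi\|\le C,
$$
$$
\Xi_k(0)=\frac{\log N-\log(1+|k-k_i|)}{\pi\sqrt{\bar\kappa}}+O(1)\qquad(|k-k_i|\le N).
$$
Let $\chi$ be a smooth cutoff, equal to $1$ near $m_i$ and supported where $|\kappa-\bar\kappa|\le\delta$. Put $\phi_k=\chi(k/N)\Xi_k$, so that $\dot\phi(0)=-\mathbf 1_{k_i}$.

Since $\ddot\Xi=\omega^2\Xi$, Lemma 5 applies with $Z_1=(\kappa-\bar\kappa)D\phi+O_\delta(\varepsilon)\Xi$ and $\|Z_2\|\le C_\delta\varepsilon^2\|\Xi\|$. It gives
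$$
\big\|\phi(0)\cdot\nabla S-(x_{k_i}-\mathbb Ex_{k_i})\big\|_2\le C\delta\sqrt{\log N}+C_\delta .
$$
Insert this in (S3), for a function $G$ of the rescaled vector. Letting $N\to\infty$ and then $\delta\to0$, we obtain the Gaussian integration by parts formula with covariance $\lim\phi_{k_j}(0)/(2\log N)$. We conclude as after (S21). ∎

## VII. Return to the original gas

Let $b^*$ minimize the ground-state energy of $H_b$ over $b$. The minimum $E_*$ lies between $E_0$ and $E_0+o(N)$, and $b^*$ equals the ground-state mean of $\mathcal Y$. By Lemma 6, $H_*=H_{b^*}$ is a reference gas.

From here on, $\Psi,S,\mathbb E$ refer to $H_*$, and $\Psi',S',\mathbb E'$ refer to the original Hamiltonian $H$. The variables $Y(f)$ remain centered under $\mathbb E$. We write $Y=(Y_j)_{j\le n}=\mathcal Y-b^*$.

**Coercivity.** Up to a constant, $H_*-\varepsilon\,t\cdot Y$ equals $H_{b^*+t/M}$. It is therefore a reference gas whenever $t=o(N)$. Let $\mathsf E(t)$ be its ground-state energy. Then $\nabla\mathsf E(0)=0$. By second-order perturbation theory and (S22),
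$$
N\,\mathsf E''(t)\to-\operatorname{diag}\big((\Omega_j^2+M)^{-1}\big)
$$
along every such sequence. Put $M_1=M+\frac12\Omega_1^2$. By a subsequence argument, there is $\delta_0>0$ such that for large $N$
$$
H_*-E_*\ge\varepsilon\,t\cdot Y-\varepsilon|t|^2/(2M_1)\qquad\text{for all }|t|\le\delta_0N .
$$

Localize in $Y$ with a quadratic partition of unity on the unit scale. The localization error is $O(\varepsilon)$, because $|\nabla Y_j|^2\le\varepsilon$. On the piece centered at $y_0$, take $t=M_1y_0$. For some $\delta_1>0$ this gives
$$
H_*-E_*\ge\varepsilon\big(\tfrac12M_1|Y|^2-C\big)\quad\text{on states supported in }|Y|\le\delta_1N. \tag{S23}
$$
The strict inequality $M_1>M$ comes from $\Omega_1>0$, that is, from the stability of the cloud.

**Moments.** By (S1) and (S19), every smooth $G$ that is bounded by a power of $N+|x|$ satisfies
$$
\langle G\Psi',(H_*-E_*)G\Psi'\rangle=\tfrac12\mathbb E'|\nabla G|^2+\mathbb E'\big[G^2\big(E_0-E_*+\tfrac12\varepsilon M|Y|^2\big)\big]+O(N^{-\infty}). \tag{S24}
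$$
Take $G=(1+|Y|^2)^{p}\chi(\varepsilon Y)$, where $\chi$ is supported in the ball of radius $\delta_1$ and equals $1$ near $0$. The cutoff has a negligible effect, since $\varepsilon Y\to0$ w.o.p. Compare with (S23), using $E_0\le E_*$ and $M_1>M$. By induction on $p$, all moments of $Y$ under $\mathbb E'$ are bounded.

The logarithmic Sobolev inequality, Gaussian concentration and the entropy inequality give the form bound
$$
Y(f)^2\le C\|f\|^2\big(1+N(H_*-E_*)\big).
$$
Use it in (S24), with $G=(1+Y(f)^2)^p$ and $\|f\|=1$. Hölder's inequality then gives, for all $f$ and $p$,
$$
\mathbb E'|Y(f)|^p\le C_p\|f\|^p . \tag{S25}
$$

Let $T$ be the step function of the vector $N\nabla(S-S')$. With $G=1$, Eq. (S24) reads
$$
\mathbb E'\|T\|_{L^2}^2=2N(E_0-E_*)+M\,\mathbb E'|Y|^2+o(1)\le C . \tag{S26}
$$
By the logarithmic Sobolev inequality, $\Psi'^2$ has bounded entropy relative to $\Psi^2$. Consequently, convergence to zero in probability passes from the reference gas to the original one.

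**Identification of the limit.** Let $\phi\in\mathcal C$ and $\mathcal S'(\phi)=\phi^N\cdot\nabla S'$. By (S3), $\mathcal S'(\phi)$ is bounded in $L^2(\mathbb P')$. So is $\mathcal S(\phi)=\mathcal S'(\phi)+\langle T,\hat\phi^N\rangle$, by (S26). Therefore the convergence in Lemma 9 also holds in $L^p(\mathbb P')$ for $p<2$.

Multiply it by $Y_j$ and use (S3) for $\mathcal S'$. Then let $\phi\to e_j$, using (S25) and (S26). This gives
$$
\mathbb E'\big[\langle T,e_j\rangle Y_j\big]=\Omega_j^*\,\mathbb E'Y_j^2-\tfrac12+o(1).
$$
Put $\Delta_j=\Omega_j^*-\Omega_j$. Since $2\Delta_j\Omega_j^*-\Delta_j^2=M$ for $j\le n$, expanding the square and using (S26) yields
$$
\mathbb E'\Big\|T-\sum_{j\le n}\Delta_jY_je_j\Big\|^2=2N(E_0-E_*)+\sum_{j\le n}\Delta_j+o(1). \tag{S27}
$$

To bound the right side, use the trial states $G(Y)\Psi$ for $H$, with $G\in C_c^\infty(\mathbb R^n)$. Under $\mathbb E$, the $Y_j$ converge to independent Gaussians of variance $1/(2\Omega_j^*)$. So $\limsup N(E_0-E_*)$ is at most the infimum of
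$$
\frac{\frac12\mathbb E|\nabla G|^2-\frac12M\,\mathbb E[G^2|Y|^2]}{\mathbb EG^2}
$$
for this Gaussian law. The infimum is the change in zero-point energy when the frequencies pass from $\Omega_j^*$ to $\Omega_j$, namely $-\frac12\sum\Delta_j$. Thus (S27) tends to zero. Since $\mathcal S'(\phi)=\mathcal S(\phi)-\langle T,\hat\phi^N\rangle$, we conclude that
$$
\mathcal S'(\phi)-Y(\mathcal L^{1/2}\phi)\to0\quad\text{in }L^1(\mathbb P'),\qquad\phi\in\mathcal C. \tag{S28}
$$

As in (S21), the $Y(f)$ are asymptotically centered Gaussian under $\mathbb P'$, now with variance $\frac12\langle f,\mathcal L^{-1/2}f\rangle$. Their moments converge by (S25).

For the dynamics, let $\mathcal G'=\Psi'^{-1}(H-E_0)\Psi'$. The resolvent $(1+N\mathcal G')^{-1}$ is a contraction on every $L^p(\mathbb P')$. Eq. (S28) therefore gives, for every $j$,
$$
(1+N\mathcal G')^{-1}Y(e_j)-(1+\Omega_j)^{-1}Y(e_j)\to0
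$$
in $L^1$. The difference is bounded in $L^4$, so it tends to zero in $L^2$. By the spectral theorem,
$$
\big(e^{-iNt\mathcal G'}-e^{-i\Omega_jt}\big)Y(e_j)\to0\quad\text{in }L^2(\mathbb P'). \tag{S29}
$$

**Coupling of the positions.** Let $x'$ be the stationary diffusion of the original gas. Drive the reference gas $x$ by the same Brownian motions, and put $y=x'-x$. The process $y\cdot\dot y$ is stationary. With $U_*$ and $U'$ the potentials of $H_*$ and $H$, Eq. (S4) gives
$$
\mathbb E\,y\cdot\big(\nabla U_*(x')-\nabla U_*(x)\big)\le\mathbb E\,y\cdot\nabla(U_*-U')(x')\le\varepsilon M\,\mathbb E\big[|Y(x')|\,\|\hat y\|\big]+O(N^{-\infty}).
$$
The left side is bounded below by (S20). Using (S25), we obtain
$$
\mathbb E\Big[\|\hat y\|_{L^2}^2+\max_{k/N\in I}y_k^2\Big]\le C . \tag{S30}
$$

**Proof of Theorem 2.** Let $f=g'\circ X$ and $G=\sum_kg(\varepsilon x_k)-Y(f)$. In the reference gas,
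$$
\operatorname{Var}G\le C\,\mathbb E\|g'(\varepsilon\hat x)-f\|_{L^2}^2\to0 .
$$
In the coupling, $|G(x')-G(x)|$ is at most $\|\hat y\|$ times a bounded factor, which tends to zero w.o.p. by Lemma 6. So $G(x')-G(x)\to0$ in $L^2$ by (S30). Since $\mathbb E'Y(f)\to0$, it follows that $n(g)-Y(f)\to0$ in $L^2(\mathbb P')$.

Finally $\langle f,e_j\rangle=\int g'\psi_j\,dz=g_j$. The Gaussian limit was obtained above. Eq. (5) follows from (S29), with (S25) controlling the tail of the expansion in the $e_j$. ∎

## VIII. Counting statistics

We prove Theorem 3, passing from positions to counts as in [19]. By (S30), Lemma 10 also holds for the particles $x'_k$ of the original gas with $k/N\in I$, centered at the reference means $\bar x_k=\mathbb Ex_k$.

In the bulk, $\varepsilon\bar x_k-X(k/N)\to0$ by Lemma 6, and $c\le\bar x_{k+1}-\bar x_k\le C$ by Lemma 1. So we can choose $k_i$ with $|\bar x_{k_i}-a_i|\le C$. Then $k_i/N\to m_i$, where $X(m_i)=z_i$. Also $\log(1+|k_i-k_j|)/\log N\to\vartheta_{ij}$. These limits do not change if the indices move by $O(\sqrt{\log N})$.

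For $n_i=\lceil t_i\sqrt{\log N}\rceil$, Lemma 2(a) gives
$$
\bar x_{k_i+n_i}-a_i=\big(t_i\ell(m_i)+o(1)\big)\sqrt{\log N}.
$$
Since $h(a)\ge k$ if and only if $x'_k\le a$, the vector $(h(a_i)-k_i)/\sqrt{\log N}$ converges in law to a centered Gaussian. Its covariance is
$$
\frac{1-\vartheta_{ij}}{2\pi\sqrt\kappa\,\ell^2}=\frac{\rho}{2\pi v}(1-\vartheta_{ij})=\frac{K(z_i)}{2\pi^2}(1-\vartheta_{ij}).
$$

It remains to show that the squares are uniformly integrable. By Lemma 10, the reference positions have variance at most $C\log N$ in the bulk, and their laws are log-concave. For a small fixed $\delta$ and $C\le n\le\delta N$, this gives
$$
\mathbb P'\big(|h(a_i)-k_i|\ge n\big)\le Ce^{-cn/\sqrt{\log N}}+\mathbb P\Big(\max_{k/N\in I}|y_k|\ge cn\Big).
$$
Larger deviations have probability $O(N^{-\infty})$ by Lemma 6, and $h\le N$. Multiply by $n$ and sum over $n\ge t\sqrt{\log N}$. By (S30), the result is at most $Ce^{-ct}\log N+C$.

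So the first and second moments converge. In particular $\langle h(a_i)\rangle-k_i=o(\sqrt{\log N})$, which proves (7). Eq. (8) is the case $\vartheta_{12}=1$. ∎
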